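# From Sums to Products: Khatri–Rao Rank and Blind Beamforming Identifiability for Almost Every Pairing of Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Identifiability conditions based on Kruskal ranks are additive, and they do not depend on how the columns of one factor matrix are paired with those of another. We show that additivity is due to a vanishing fraction of the pairings. Two arbitrary matrices with $F$ columns and Kruskal ranks $k_1,k_2$ have a full column rank Khatri–Rao product for almost every pairing, provided that $F\le(k_1-\omega)k_2$ and $\omega\to\infty$ arbitrarily slowly. This is asymptotically optimal, and it extends to any fixed number of factors. When the third factor has full column rank, trilinear decomposition is unique for almost every pairing up to a small constant times $k_1k_2$ components. For a uniform linear array with $M$ antennas and $P$ uniform frequency samples, both large, one snapshot identifies about $MP/4$ paths with any prescribed distinct, unaliased angles and delays, under almost every assignment of delays to angles.**

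***Index Terms*—Array signal processing, identifiability, Khatri–Rao product, Kruskal rank, random permutations.**

## I. Introduction

Blind beamforming recovers source signals and propagation parameters from the output of an antenna array alone. In incoherent multipath with small delay spread the data follow a trilinear (PARAFAC) model [2]. Sidiropoulos and Liu [1] proved that $r$ paths with distinct angles and delays are identifiable if $M+P>2r$, where $M$ is the size of a uniform linear array and $P$ is the fractional sampling factor. Their main tool is an additive lower bound on the Kruskal rank ($k$-rank) of a Khatri–Rao product.

These conditions constrain the set of angles and the set of delays separately. They never ask which delay belongs to which angle, so they must cover the worst of the $r!$ pairings. The same is true of Kruskal's theorem [3]. This paper asks how much can be gained by giving up a small fraction of the pairings and keeping everything else arbitrary.

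Nothing can be gained if every pairing must be covered. Kruskal's inequality is sharp [4], and Vandermonde matrices attain the bound of [1], [5]. The refinements in [6] and [7] use more information than $k$-ranks and are checked on a given decomposition.

Multiplicative bounds are known when the factors themselves are random. For continuously distributed generators, $\lfloor M/2\rfloor\lceil P/2\rceil$ two-dimensional harmonics are almost surely identifiable [8], with later improvements in [9] and [10]. Generic results for one Vandermonde factor and for unstructured factors appear in [11] and [12]. Gaussian perturbations make robust $k$-ranks multiply [13], and uniformly random matrices over finite fields are treated in [14] and [15]. These results do not apply to prescribed columns. For example, all pairings of on-grid angles and delays together form a set of measure zero.

Our contributions are the following:

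- a rank bound for the Khatri–Rao product of arbitrary fixed matrices that holds for almost every pairing and is asymptotically equal to the product of the $k$-ranks (Theorem 1);
- a version of Kruskal's theorem for almost every pairing, of optimal order, when one factor has full column rank (Theorem 2);
- corresponding improvements of both Vandermonde theorems of [1] (Theorem 3), with consequences for blind beamforming.

The proofs borrow several ideas. Short and long linear relations are treated separately, as in [14]. That a large minimum distance forces a sharp threshold is familiar from coding theory [16]. Switchings are standard for random matrices with dependent entries [17]. Counting supports by linearly independent polynomials follows [18].

### A. Organization

Sections II and III recall the data model and the known facts that we use. Section IV states the results, and Section V concludes. All proofs are in the Appendix.

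### B. Notation

Matrices are complex. The symbols $\otimes$ and $\odot$ denote the Kronecker and Khatri–Rao (column-wise Kronecker) products. The $k$-rank $k_{\mathbf A}$ is the largest $k$ such that every $k$ columns of $\mathbf A$ are linearly independent. The first $L$ rows of $\mathbf A$ form $\mathbf A^{(L)}$. We write $[F]=\{1,\dots,F\}$ and $(F)_t=F(F-1)\cdots(F-t+1)$.

A *pairing* of several matrices with $F$ columns is a choice of column order for each of them. A *random pairing* uses independent uniform permutations. One matrix may keep its order, since a common permutation changes nothing.

## II. Data Model for Blind Beamforming

With $M$ antennas, $P$ samples per symbol, $N$ snapshots and $r$ paths, the model of [1], [2] is

$$\mathbf X=(\mathbf G_\tau\odot\mathbf A_\theta)\,\mathbf{\Gamma JS}.\tag{1}$$

The columns of $\mathbf A_\theta$ ($M\times r$) are steering vectors, and those of $\mathbf G_\tau$ ($P\times r$) are sampled delayed pulses. The diagonal matrix $\mathbf\Gamma$ holds the path gains, $\mathbf J$ assigns paths to sources, and $\mathbf S$ holds the source symbols. The frequency-domain model for a bandlimited pulse is

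$$\overline{\mathbf X}=(\mathbf F_\phi\odot\mathbf A_\theta)\,\mathbf{\Gamma JS},\tag{2}$$

where $\mathbf F_\phi$ is Vandermonde with generators determined by the delays. For a uniform linear array, $\mathbf A_\theta$ is Vandermonde too. If a source has several paths, then $(\mathbf{\Gamma JS})^T$ has $k$-rank at most one.

## III. Background on PARAFAC and Smoothing

Both models have the form

$$x_{i,j,l}=\sum_{f=1}^F a_{i,f}\,b_{j,f}\,c_{l,f},\tag{3}$$

with factors $\mathbf A$ ($I\times F$), $\mathbf B$ ($J\times F$) and $\mathbf C$ ($K\times F$). The model is *identifiable* if every decomposition with at most $F$ terms agrees with it up to permutation and scaling of columns. When a factor is declared Vandermonde, with columns $(1,\alpha_f,\alpha_f^2,\dots)^T$, competing decompositions are subject to the same constraint. Kruskal's sufficient condition is $k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2F+2$.

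A Vandermonde matrix with $L$ rows and distinct generators has $k$-rank $\min(L,F)$. We need two further known facts. The first follows by iterating [1, Lemma 1].

*Lemma 1 (Additive Bound [1]):* If $\mathbf A_1,\dots,\mathbf A_d$ have $F$ columns, none of them zero, then $\mathbf A_1\odot\cdots\odot\mathbf A_d$ has $k$-rank at least $\min\bigl(F,\,1+\sum_n(k_{\mathbf A_n}-1)\bigr)$. ■

*Lemma 2 (Smoothing; cf. [8], [11]):* Let $\mathbf A$ be Vandermonde with distinct generators, and let $L+m=I+1$ with $L\ge2$. Then (3) is identifiable in each of the following cases.

a) $\mathbf A^{(L-1)}\odot\mathbf B$ and $\mathbf A^{(m)}\odot\mathbf C$ have full column rank.

b) $\mathbf B$ is Vandermonde, $L'+m'=J+1$ with $L'\ge2$, and both $\mathbf A^{(L-1)}\odot\mathbf B^{(L')}$ and $\mathbf A^{(m)}\odot\mathbf B^{(m')}\odot\mathbf C$ have full column rank. ■

## IV. Main Results

We begin with the Khatri–Rao product itself.

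*Theorem 1 (Almost Every Pairing):* For each $d\ge2$ there is a constant $\gamma_d$ with the following property. Let $\mathbf A_1,\dots,\mathbf A_d$ have $F$ columns. Let $1\le k_n\le k_{\mathbf A_n}$ and $\omega\ge3$ be integers, and put $k=\max_nk_n$. If

$$F\le(k_1-\omega)\,k_2\cdots k_d,\tag{4}$$

then, under a random pairing, $\mathbf A_1\odot\cdots\odot\mathbf A_d$ has full column rank except with probability at most

$$(2/3)^\omega+\gamma_d\,k^{-1/5}.$$ ■

*Remark 1:* Since $k>\omega$, the failure probability tends to zero as $\omega\to\infty$, uniformly in the matrices. The other $k_n$ may remain as small as two. If $\mathbf A_n$ has $k_n$ rows, then $F\le k_1\cdots k_d$ is necessary, so (4) is optimal up to the factor $1-\omega/k_1$. Also note that $k\ge F^{1/d}$.

If a single good pairing is enough, the slack $\omega$ can be removed. This is a short consequence of a theorem of Gamas [19], [20].

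*Proposition 1 (Some Pairing):* If $F\le k_{\mathbf A_1}\cdots k_{\mathbf A_d}$, then some pairing gives a Khatri–Rao product of full column rank. ■

*Remark 2:* In contrast, Vandermonde matrices with $k_n$ rows and the same ordered list of generators have a Khatri–Rao product with only $1+\sum_n(k_n-1)$ distinct rows. Thus the worst pairing can attain the sum in Lemma 1, while typical pairings of the same matrices come close to the product.

Next we turn to unstructured trilinear models. If $\mathbf C$ has full column rank, Kruskal's condition reads $F\le k_{\mathbf A}+k_{\mathbf B}-2$.

*Theorem 2 (Unstructured Factors):* Suppose that $F\le10^{-4}k_{\mathbf A}k_{\mathbf B}$. For all but a fraction $5\cdot2^{-(k_{\mathbf A}+k_{\mathbf B})}$ of the pairings of $\mathbf A$ and $\mathbf B$, the model (3) is identifiable for every $\mathbf C$ of full column rank. ■

The constant has not been optimized. The order is optimal, because an identifiable model has $F\le IJ$.

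The Vandermonde conditions of [1] are $k_{\mathbf B}+\min(I+k_{\mathbf C},2F)\ge2F+2$ for one Vandermonde factor and $I+J+k_{\mathbf C}\ge2F+2$ for two. They are replaced as follows.

*Theorem 3 (Vandermonde Factors):* Let $\mathbf A$ be Vandermonde with distinct generators, let $\mathbf B$ and $\mathbf C$ have no zero columns, and let $\omega\ge3$ be an integer. Under a random pairing of the three factors, (3) is identifiable except with probability $2(2/3)^\omega+O(F^{-1/15})$ in each of the following cases.

a) $I\ge\lceil F/k_{\mathbf B}\rceil+\lceil F/k_{\mathbf C}\rceil+2\omega$.

b) $\mathbf B$ is Vandermonde with distinct generators and, for some positive integers with $L+m=I+1$, $L'+m'=J+1$ and $L'\ge2$,

$$F\le(L-1-\omega)L'\quad\text{and}\quad F\le(m-\omega)\,m'k_{\mathbf C}.$$

Conversely, if only $\mathbf A$ is constrained, its generators range over $\mathbb C$, and $I<F/J+F/K$, then (3) is never identifiable. ■

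*Remark 3:* When $k_{\mathbf B}=J$ and $k_{\mathbf C}=K$, case a) is within $2\omega+2$ slices of the necessary condition. For fixed $k_{\mathbf C}$ and $I,J\to\infty$, case b) allows $F$ up to $(1-o(1))\,IJ/(1+k_{\mathbf C}^{-1/2})^2$. It was observed in [1] that two-dimensional smoothing does not improve the additive condition. For typical pairings it yields a multiplicative one, even when $k_{\mathbf C}=1$.

In the beamforming problem, only the assignment of delays to angles needs to be random.

*Corollary 1:* Let $\mathbf A_\theta$ and $\mathbf F_\phi$ be Vandermonde, each with distinct generators. Let $P\ge2$, let $\omega\ge3$ be an integer, and suppose that

$$r\le\bigl(\lfloor M/2\rfloor-\omega\bigr)\lceil P/2\rceil .$$

For all but a fraction $(2/3)^\omega+\gamma_2r^{-1/10}$ of the $r!$ assignments of delays to angles, (2) is identifiable for every $N\ge1$ and all gains and symbols such that $\mathbf{\Gamma JS}$ has no zero row. ■

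*Remark 4:* The exceptional assignments cannot be dispensed with. Suppose that $M+P\le2r$, and take $2r$ paths, the $f$th having both generators equal to $\alpha_f$, with the $\alpha_f$ distinct. The gains $\prod_{g\ne f}(\alpha_f-\alpha_g)^{-1}$ annihilate all powers up to $2r-2$. Hence the first $r$ paths produce the same snapshot as the last $r$ paths with negated gains.

*Corollary 2:* Suppose that each source has one path, the gains are nonzero, and $\mathbf S$ has rank $r$. For any array and pulse with $r\le10^{-4}k_{\mathbf A_\theta}k_{\mathbf G_\tau}$, the model (1) is identifiable for all but a fraction $5\cdot2^{-(k_{\mathbf A_\theta}+k_{\mathbf G_\tau})}$ of the assignments of delays to angles. ■

## V. Conclusions

The hypotheses that give additive identifiability conditions for every pairing give multiplicative ones for almost every pairing. The resulting bounds are asymptotically optimal for the Khatri–Rao product, and for models with one Vandermonde factor whose other factors have $k$-rank equal to their number of rows.

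The results concern noiseless data and large dimensions, and the constants are not meant for small arrays. We do not know whether almost every pairing has full column rank at exactly $F=k_1\cdots k_d$, or whether the constant in Theorem 2 can be raised to $1-o(1)$.

## Appendix

Multiplying a factor on the left by a generic matrix with $k_n\le k_{\mathbf A_n}$ rows leaves every $k_n$ columns independent. It also preserves each linear relation among the Khatri–Rao columns. We call this operation *compression*.

*Proof of Lemma 2:* Rearranging the data gives a matrix $(\mathbf A^{(L)}\odot\mathbf G)\mathbf H^T$ of rank $F$. In case a), $\mathbf G=\mathbf B$ and $\mathbf H=\mathbf A^{(m)}\odot\mathbf C$. In case b), $\mathbf G=\mathbf B^{(L')}$ and $\mathbf H=\mathbf A^{(m)}\odot\mathbf B^{(m')}\odot\mathbf C$. A competitor must therefore have $F$ terms and satisfy $\tilde{\mathbf A}^{(L)}\odot\tilde{\mathbf G}=(\mathbf A^{(L)}\odot\mathbf G)\mathbf T$ with $\mathbf T$ invertible.

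Comparing the first and last $L-1$ block rows gives $\mathbf T\tilde{\mathbf\Phi}=\mathbf\Phi\mathbf T$, where $\mathbf\Phi$ and $\tilde{\mathbf\Phi}$ are the diagonal matrices of generators. The entries of $\mathbf\Phi$ are distinct, so $\mathbf T$ is a scaled permutation. This determines $\mathbf A$, $\mathbf G$ and $\mathbf H$ up to permutation and scaling, and with them $\mathbf B$ and $\mathbf C$. ■

*Proof of Theorem 1:* We first normalize the parameters. Since $(k_1-\omega)k_n\le k_1(k_n-\omega)$ when $k_n\ge k_1$, we may assume $k=k_1$. By enlarging $\gamma_d$, we may assume that $k$ exceeds any given constant depending on $d$, and we may replace $\omega$ by $\min(\omega,\lceil\ln k\rceil)$.

Lower $k_2,\dots,k_d$, one unit at a time, for as long as (4) remains true. Put

$$D=k_2\cdots k_d,\qquad h=\sum_{n\ge2}(k_n-1).$$

If $D=1$, then $F\le k$ and there is nothing to prove. Otherwise a further step would at most halve $D$, so $F>(k-\omega)D/2$. Thus

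$$kD/3\le F\le kD\le k^d,\qquad 1\le h\le D-1.$$

Compress each $\mathbf A_n$ to $k_n$ rows, and set $f=\lceil k^{3/5}\rceil$, $\xi=2^{1-f}$ and $\beta=1/(8d^2)$.

A *cell* is an element of $[F]^d$. It represents the Kronecker product of the corresponding columns, a vector in $\mathbb C^k\otimes\mathbb C^D$. A *matching* is a family of cells with no repeated index in any mode, and a *circuit* is a minimally dependent family. The random pairing is the matching

$$\mathcal M=\{\mathbf a_i\otimes\mathbf y_i:i\in[F]\}.$$

Here $\mathbf a_i$ is column $i$ of $\mathbf A_1$, and $\mathbf y_i$ is the product over $n\ge2$ of column $\pi_n(i)$ of $\mathbf A_n$, with independent uniform permutations $\pi_n$. Call $R_i=\mathbf a_i\otimes\mathbb C^D$ a *slice*. We use three facts.

- **(F1)** The sum of any $k$ slices is direct and is the whole space.
- **(F2)** A dependent matching has at least $t_0=k+h+1$ cells. This is Lemma 1.
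- **(F3)** Suppose that the indices defining $\mathbf y$ in modes $2,\dots,d$ are independent, each uniform on a set of size $s$. Then $\mathbf y$ lies in a given proper subspace of $\mathbb C^D$ with probability at most $h/s$.

For (F3), take a nonzero multilinear form vanishing on the subspace and substitute the columns one mode at a time. In mode $n$, at most $k_n-1$ columns turn a nonzero form into zero.

The proof rests on three lemmas.

*Lemma 3 (Regularity):* With probability at least $1-\xi$, the matching $\mathcal M$ is *regular*, meaning that:

a) every subspace $V\supseteq\operatorname{span}\mathcal M$ with $\dim V<F+\omega D$ contains at most $f$ slices;

b) every proper subspace of $\mathbb C^D$ contains fewer than $Df$ of the $\mathbf y_i$.

*Proof:* a) Fix $T\subset[F]$ of size $\ell$, with $f<\ell<k$. Start from $\sum_{i\in T}R_i$, which has dimension $\ell D$. Reveal and add the vectors $\mathbf a_i\otimes\mathbf y_i$, $i\notin T$, in a fixed order. Call a step a *miss* if the current space already contains $\mathbf a_i\otimes\mathbf y_i$ but does not contain $R_i$.

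When $s$ indices remain unused in each mode, a miss has conditional probability at most $h/s$, by (F3). These bounds sum to at most $\mu=(D-1)(1+d\ln k)$. The number $X_T$ of misses therefore satisfies the Chernoff bound $\Pr(X_T\ge x)\le(e\mu/x)^x$ for $x\ge\mu$.

Suppose that $V$ violates a), and let $T$ index all slices in $V$. Since $\dim V<kD$, (F1) gives $\ell<k$. Every space in the process lies in $V$, so each step other than a miss increases the dimension. Hence $\ell D+F-\ell-X_T<F+\omega D$, and

$$X_T>(\ell-2\omega)(D-1)\ge0.9\,\ell(D-1).$$

For this value of $x$ we have $e\mu/x\le k^{-1/2}$. There are at most $(eF/\ell)^\ell\le(eDk^{2/5})^\ell$ choices of $T$. So a) fails with probability at most

$$\sum_{\ell>f}\bigl(eD\,k^{0.4-0.45(D-1)}\bigr)^\ell\le\sum_{\ell>f}2^{-\ell}=2^{-f}.$$

b) Let $g=Df\le F/2$, and reveal a fixed set of $g$ of the $\mathbf y_i$ in order. If they lie in a proper subspace, then at least $g-D$ of them lie in the proper span of their predecessors. Each such event has conditional probability at most $2h/F$, by (F3). So b) fails with probability at most

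$$\binom Fg2^g\Bigl(\frac{2h}F\Bigr)^{g-D}\le\Bigl(\frac{4eh}g\Bigr)^gF^D\le\Bigl[\Bigl(\frac{4e}f\Bigr)^fk^d\Bigr]^D\le2^{-f}.$$ ■

Call a family *short* if it is a matching, is a circuit, and has at most $\beta F$ cells.

*Lemma 4 (Short Circuits):* The probability that $\mathcal M$ contains a short family is at most $(2/3)^\omega+2D\xi$.

*Proof:* We add random cells and show that this probability grows geometrically. Let $z_1,z_2,\dots$ be independent uniform cells, independent of $\mathcal M$. Let $\mathcal S_s$ be the indexed family consisting of $\mathcal M$ and $z_1,\dots,z_s$. Define

$$p_s=\Pr(\mathcal S_s\text{ contains a short family}),$$

$$q_s=\Pr(z_{s+1}\text{ belongs to a short family in }\mathcal S_{s+1}).$$

Take $0\le s<\omega D$. If $\mathcal M$ is regular, then $\operatorname{span}\mathcal S_s$ contains at most $f$ slices. By (F3), it then contains $z_{s+1}$ with conditional probability at most $(f+h)/F$. Splitting the event defining $q_s$ according to whether $\mathcal S_s$ already contains a short family gives

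$$q_s\le p_{s+1}-p_s+\frac{f+h}F\,p_s+\xi.\tag{5}$$

For a lower bound, let $X$ and $Y$ count the members of $\mathcal M$ and of $z_1,\dots,z_s$, respectively, that belong to a short family in $\mathcal S_s$. By (F2), $\mathbb EX+\mathbb EY\ge t_0p_s$. Exchangeability of the added cells gives $\mathbb EY\le sq_s$.

To bound $\mathbb EX$, choose $i,j_2,\dots,j_d$ independently and uniformly in $[F]$. Let $z$ be the $i$th cell of $\mathcal M$. Exchange $\pi_n(i)$ with $\pi_n(j_n)$ for each $n\ge2$, obtaining permutations $\pi_n'$ and a matching $\mathcal M'$. For fixed $i$, the map $(\pi_n,j_n)\mapsto(\pi_n',\pi_n(i))$ is a bijection. Therefore $(\mathcal M',z)$ has the same law as $(\mathcal M,z_{s+1})$, and it is independent of $z_1,\dots,z_s$.

With probability $\mathbb EX/F$, the cell $z$ belongs to a short family in $\mathcal S_s$. Choose one such family without looking at the $j_n$. With conditional probability at least $1-d\beta$, no $j_n$ indexes one of its other members in $\mathcal M$. In that case all its other members survive in $\mathcal M'$ or among $z_1,\dots,z_s$. Hence $q_s\ge(1-d\beta)\,\mathbb EX/F$.

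We have $d\beta=1/(8d)$, $s/F\le3\omega/k\le1/(8d)$ and $t_0\le dk$. Combining the bounds on $\mathbb EX$ and $\mathbb EY$,

$$q_s\ge\frac{1-d\beta}{F+s}\,t_0\,p_s\ge\Bigl(1-\frac1{4d}\Bigr)\frac{t_0}F\,p_s\ge\frac{t_0-k/4}F\,p_s.\tag{6}$$

Now $t_0-k/4-f-h\ge k/2$ and $F\le kD$. So (5) and (6) give

$$p_{s+1}\ge\Bigl(1+\frac1{2D}\Bigr)p_s-\xi .$$

Iterate this for $\omega D$ steps. Since $p_{\omega D}\le1$ and $(1+1/(2D))^D\ge3/2$, we obtain $p_0\le(2/3)^\omega+2D\xi$. ■

*Lemma 5 (Long Circuits):* The probability that $\mathcal M$ contains a circuit with more than $\beta F$ cells is $O(k^{-1/5})$, with a constant depending only on $d$.

*Proof:* Write $\mathbf z_{ij}=\mathbf a_i\otimes\mathbf y_j$ and $W=\operatorname{span}\mathcal M$. Choose $i,j,l$ independently and uniformly in $[F]$. If they are distinct, form $\mathcal M'$ by replacing $\mathbf z_{ii},\mathbf z_{jj},\mathbf z_{ll}$ with $\mathbf z_{ij},\mathbf z_{jl},\mathbf z_{li}$. Otherwise let $\mathcal M'=\mathcal M$. Then $\mathcal M'$ has the same law as $\mathcal M$. Let $\mathcal E$ be the event that the indices are not distinct or the three new vectors are dependent modulo $W$.

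Fix a regular $\mathcal M$. Since $\omega\ge3$, Lemma 3 shows that any space of the form $W+R_u+R_v$ contains $\mathbf z_{ij}$ for at most a fraction

$$\eta=(f+Df)/F=O(k^{-2/5})$$

of the pairs $(i,j)$. Dependence modulo $W$ implies one of

$$\mathbf z_{li}\in W,\qquad\mathbf z_{ij}\in W+R_l,\qquad\mathbf z_{jl}\in W+R_i+\mathbb C\,\mathbf z_{li}.$$

The first two events have probability at most $\eta$ each.

For the third, fix $i$ and put $V=W+R_i$. Either $\mathbf z_{jl}\in V$, which has probability at most $\eta$, or $(j,l)$ belongs to the set $G$ of pairs for which $\mathbf z_{jl}$ is a nonzero multiple of $\mathbf z_{li}$ modulo $V$. If $(j,l)$ and $(j',l)$ both belong to $G$, then $\mathbf z_{j'l}\in V+R_j$. For an independent uniform $j'$, the Cauchy–Schwarz inequality gives

$$\Pr\bigl((j,l)\in G\bigr)^2\le\Pr\bigl(\mathbf z_{j'l}\in W+R_i+R_j\bigr)\le\eta.$$

Altogether, $\Pr(\mathcal E)\le\xi+3/F+3\eta+\sqrt\eta=O(k^{-1/5})$.

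Removing three vectors lowers the rank by at most three, and by at most two if $\mathbf z_{ii}$ lies in a circuit of $\mathcal M$. Outside $\mathcal E$, the new vectors raise the rank by three. Hence

$$\operatorname{rank}\mathcal M'-\operatorname{rank}\mathcal M\ge\mathbf 1\{\mathbf z_{ii}\text{ lies in a circuit of }\mathcal M\}-4\cdot\mathbf 1_{\mathcal E}.$$

The left side has mean zero. So the expected fraction of members of $\mathcal M$ that lie in circuits is at most $4\Pr(\mathcal E)$. Markov's inequality bounds the required probability by $4\Pr(\mathcal E)/\beta$. ■

A dependent $\mathcal M$ contains a short circuit or a long one. Since $2D\xi\le4k^d2^{-f}=O(k^{-1/5})$, Lemmas 4 and 5 prove Theorem 1. ■

*Proof of Proposition 1:* Compress $\mathbf A_n$ to $k_n=k_{\mathbf A_n}$ rows, and let $T_n\in(\mathbb C^{k_n})^{\otimes F}$ be the tensor product of its columns. Define a multilinear map $\Psi$ on these $d$ tensor powers by

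$$\Psi\Bigl(\bigotimes_i\mathbf x_{1,i},\dots,\bigotimes_i\mathbf x_{d,i}\Bigr)=\bigwedge_{i=1}^F(\mathbf x_{1,i}\otimes\cdots\otimes\mathbf x_{d,i}).$$

It is nonzero because $F\le k_1\cdots k_d$. If every pairing were dependent, $\Psi$ would vanish whenever its $n$th argument is a translate of $T_n$ under $GL(k_n)\times S_F$, for each $n$.

By Schur–Weyl duality, $(\mathbb C^{k_n})^{\otimes F}$ is a sum of pairwise nonisomorphic irreducible modules for this group, indexed by the partitions $\lambda$ of $F$ with at most $k_n$ parts. Gamas's theorem [19], [20] says that the $\lambda$-component of $T_n$ is nonzero if and only if the columns can be split into independent sets whose sizes are the parts of the conjugate of $\lambda$. Those sizes are at most $k_n$, so every component is nonzero. The translates of $T_n$ therefore span the whole tensor power. This forces $\Psi=0$, a contradiction. ■

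*Proof of Theorem 2:* It suffices to show that, with the stated probability, no combination of the matrices $\mathbf a_f\mathbf b_f^T$ with at least two nonzero coefficients has rank at most one. This is the criterion of [21]. Indeed, the $K$ data slices then span an $F$-dimensional space whose only rank-one elements are multiples of the $\mathbf a_f\mathbf b_f^T$, and the rank-one matrices of any competitor must be a basis of that space.

Compression cannot increase the rank of a combination. So we may assume $I=k_{\mathbf A}$ and $J=k_{\mathbf B}$. Put $\nu=I+J\le2F$. Cells are now the $F^2$ matrices $\mathbf a_i\mathbf b_j^T$, and $R_i=\mathbf a_i\otimes\mathbb C^J$.

Call a linearly independent matching $T$ a *witness* if $|T|\ge2$ and some combination of its cells, with all coefficients nonzero, has rank one. By Sylvester's inequality, a witness of size $t$ satisfies $\min(I,t)+\min(J,t)-t\le1$. Since $I,J\ge2$, this forces $t\ge\nu-1$. Deleting one cell from a circuit in a matching leaves a witness. It is therefore enough to show that the random matching is unlikely to contain a witness. Let $N_t$ be the number of witnesses of size $t$ among all cells.

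First, an independent set of cells contains at most

$$H_t=\binom{t+I-1}t\binom{t+J-1}t$$

witnesses of size $t$. To see this, let $c_z$ be linear functionals dual to its cells. For each witness $T$, choose a corresponding rank-one matrix $\mathbf u_T\mathbf v_T^T$. The polynomial $\prod_{z\in T}c_z(\mathbf u\mathbf v^T)$ has bidegree $(t,t)$. It is nonzero at $(\mathbf u_T,\mathbf v_T)$ and zero at the points chosen for all other witnesses of size $t$. These polynomials are therefore linearly independent, which proves the claim. From $\binom{t+b}t\le(3/2)^t3^b$ we get $H_t\le(27/4)^t$ for $t\ge\nu-1$.

Second, a subspace $V$ of dimension $s<IJ$ contains at most a fraction

$$\theta_s=\frac{s\nu}{IJF}\le10^{-4}\,\frac{s\nu}{F^2}$$

of the cells. Let $d_i=\dim(V\cap R_i)$. Any $I$ of the $d_i$ sum to at most $s$, so $\sum_id_i\le Fs/I$. A slice with $d_i<J$ contributes at most $d_i$ cells. At most $s/J$ slices have $d_i=J$, and each contributes $F$ cells. The total is at most $Fs/I+Fs/J$, as claimed.

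Now draw $m=51F\le IJ$ independent uniform cells. For $s<m$ we have $\theta_s\le1/2$, so

$$\prod_{s<m}(1-\theta_s)\ge\exp\Bigl(-2\sum_{s<m}\theta_s\Bigr)\ge e^{-0.2601\nu}.$$

Fix a witness of size $t$. There are $(m)_t$ ways to place it in the sample. For each placement, the remaining cells all increase the dimension with conditional probability at least $e^{-0.2601\nu}$. Different placements exclude each other when the sample is linearly independent. Summing over witnesses and using the first bound gives

$$N_t\,(m)_t\,F^{-2t}e^{-0.2601\nu}\le H_t.$$

A given witness lies in the random matching with probability $1/(F)_t\le(e/F)^t$. Also $(m)_t\ge(50F)^t$ for $t\le F$, and $27e/200<1/e$. The expected number of witnesses in the matching is therefore at most

$$\sum_{t\ge\nu-1}e^{0.2601\nu}\Bigl(\frac{27e}{200}\Bigr)^t\le\frac{e^{1-0.7399\nu}}{1-e^{-1}}\le5\cdot2^{-\nu}.$$ ■

*Proof of Theorem 3:* In case a), take $L-1=\lceil F/k_{\mathbf B}\rceil+\omega$, so that $m\ge\lceil F/k_{\mathbf C}\rceil+\omega$. In either case, consider the two products in Lemma 2. If a Vandermonde factor of a product has at least $F$ rows, that product has full column rank by Lemma 1. Otherwise the product satisfies (4) with $d\le3$ and $k\ge F^{1/3}$. Theorem 1 and a union bound give the result.

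For the converse, fix one nonzero entry in each column of $\mathbf B$. The data are then a polynomial function of $F(J+K)$ complex parameters, with values in $\mathbb C^{IJK}$. If $F(J+K)>IJK$, every fiber has positive dimension at each of its points. This yields infinitely many inequivalent decompositions. ■

*Proof of Corollaries 1 and 2:* By Theorem 1, or by Lemma 1 if one factor has at least $r$ rows, the matrix

$$\mathbf A_\theta^{(\lfloor M/2\rfloor)}\odot\mathbf F_\phi^{(\lceil P/2\rceil)}$$

has full column rank outside the stated fraction of assignments. Take $L-1=\lfloor M/2\rfloor$, $m=\lceil M/2\rceil$, $L'=\lfloor P/2\rfloor+1$ and $m'=\lceil P/2\rceil$. The displayed matrix is a row submatrix of both $\mathbf A_\theta^{(L-1)}\odot\mathbf F_\phi^{(L')}$ and $\mathbf A_\theta^{(m)}\odot\mathbf F_\phi^{(m')}$. A further Khatri–Rao factor without zero columns preserves full column rank. Lemma 2b) now gives Corollary 1.

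Corollary 2 is Theorem 2 with $\mathbf C=(\mathbf{\Gamma JS})^T$. ■
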